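# The Copy Complexity of Quantum 1-PCA with Adaptive Single-Qubit Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many copies of an $n$-qubit mixed state with constant spectral gap are needed to learn its leading eigenvector to fidelity $1-\varepsilon$ without entangling gates. Let $\eta$ bound the weight of the noise, not counting depolarizing noise. We show that
$$\tilde O\Big(\frac{2^n}{\varepsilon}\Big(1+\frac{\eta^2}{\varepsilon}\Big)\Big)$$
copies suffice when each single-qubit basis may depend on earlier outcomes. We also show that, up to a factor $\varepsilon^{o(1)}/\mathrm{poly}(n)$, this many are necessary for every algorithm that measures each copy with a separable POVM. Both bounds hold down to $\varepsilon=2^{-\sqrt n}$.

Unentangled measurements therefore attain the unrestricted rate $2^n/\varepsilon$ up to noise $\eta\approx\sqrt\varepsilon$, and no further. The previous algorithm, due to Hansen and Li, attains this rate when the total noise is $O(\varepsilon)$.

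## 1 Introduction

A device meant to prepare a pure state produces a mixed one, and the leading eigenvector of its output is the natural description of what it prepares. *Quantum 1-PCA* is the task of learning this eigenvector from copies.

Let $\rho$ be an $n$-qubit state, with $d=2^n$, eigenvalues $\lambda_1>\lambda_2\ge\dots\ge\lambda_d$, and leading eigenvector $\psi$. We want a unit vector $\hat\psi$ with $|\langle\hat\psi|\psi\rangle|^2\ge1-\varepsilon$. We measure noise by
$$\eta(\rho)=\sum_{i\ge2}(\lambda_i-\lambda_d).$$
This is the weight left after removing from $\rho$ as much of $I/d$ and of $\psi\psi^\dagger$ as possible. It is at most $1-\lambda_1$, and it vanishes for a depolarized pure state. For $\eta\le 1$, let $\mathcal S(\eta,\Delta)$ be the set of states with $\eta(\rho)\le\eta$ and $\lambda_1-\lambda_2\ge\Delta$. Throughout, $\Delta$ is a constant.

With entangled measurements, $\Theta(d/\varepsilon)$ copies are necessary and sufficient at every noise level [GKKT20, SSW25]. Grewal, Gupta, He, Sen and Singhal [GGH+26] nearly matched this rate with Pauli measurements when $\rho$ is pure. Hansen and Li [HL26] extended their result to mixed states, using $\tilde O(d\bar\eta^2/\varepsilon^3)$ copies, where $\bar\eta=\max(1-\lambda_1,\varepsilon)$. They asked for the complexity of PCA with single-qubit measurements. Their bound leaves open whether noise has to cost anything at all:

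> *How much noise can unentangled measurements absorb at the optimal rate, and what does additional noise cost?*

We answer both parts. An *adaptive single-qubit measurement* measures the qubits of a copy one at a time, in bases that may depend on all earlier outcomes.

**Theorem 1.** *Fix $\Delta>0$, and suppose $\eta^2/\varepsilon\le2^{n/250}$. There is an algorithm that, given $\eta,\varepsilon,\delta$ and*
$$\tilde O\Big(\frac{2^n}{\varepsilon}\Big(1+\frac{\eta^2}{\varepsilon}\Big)\log\frac1\delta\Big)$$
*copies of $\rho\in\mathcal S(\eta,\Delta)$, learns $\psi$ to fidelity $1-\varepsilon$ with probability $1-\delta$. It uses only adaptive single-qubit measurements. The $\tilde O$ hides factors polynomial in $n$ and $\log(1/\varepsilon)$.*

The lower bound holds in a larger model. A POVM is *separable* if each effect is a nonnegative combination of projectors onto $n$-qubit product vectors. This includes every LOCC protocol among the qubits of one copy.

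**Theorem 2.** *There are constants $c,C,\varepsilon_0>0$ such that the following holds for large $n$ and $2^{-\sqrt n}\le\varepsilon\le\varepsilon_0$. Suppose an algorithm measures each copy with an adaptively chosen separable POVM. If it learns $\psi$ to fidelity $1-\varepsilon$ with probability $2/3$ for every $\rho\in\mathcal S(\eta,1/4)$, then its number of copies is at least*
$$c\,\frac{2^n}{\varepsilon}\Big(1+\frac{\eta^2}{\varepsilon}\,\varepsilon^{C/\log n}\Big).$$

The factor $\varepsilon^{C/\log n}$ is $\varepsilon^{o(1)}$, and it is a constant when $\varepsilon$ is inverse polynomial in $n$. Ignoring it and polylogarithmic factors, the complexity is $d/\varepsilon$ for $\eta\le\sqrt\varepsilon$ and $d\eta^2/\varepsilon^2$ for larger $\eta$. The upper bounds compare as follows.

| Noise | [HL26] | Theorem 1 |
|---|---|---|
| arbitrary, weight $\varepsilon$ | $d/\varepsilon$ | $d/\varepsilon$ |
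| arbitrary, weight $\sqrt\varepsilon$ | $d/\varepsilon^2$ | $d/\varepsilon$ |
| depolarizing, constant weight | $d/\varepsilon^3$ | $d/\varepsilon$ |
| arbitrary, constant weight | $d/\varepsilon^3$ | $d/\varepsilon^2$ |

Every entry in the last column is optimal in this sense. Adaptivity within a copy cannot be removed from Theorem 1: without it, $\Omega(d/\varepsilon^2)$ copies are needed already at $\eta=\varepsilon$ (Proposition 5.3).

Two questions remain open. First, our classical processing takes time polynomial in $d$, whereas [HL26] is nonadaptive and runs in nearly linear time. Second, the hard states in Theorem 2 carry a constant amount of depolarizing noise. Under the narrower promise $\lambda_1\ge1-\eta$, Theorem 1 still applies, but our lower bound has $\eta^3$ in place of $\eta^2$.

### 1.1 Our Techniques

We run the power method, so the main task is to estimate $g\approx\rho v$ for a known vector $v$. We measure all qubits outside a small block. The unnormalized state of the block, given outcome $x$, contains the interference term $g_xv_x^\dagger$. We can read $g_x$ from this term when $v_x$ is large enough. Adaptivity lets us place the weight of $v$ on the outcomes where $g$ is still unknown.

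Noise biases this reading. In a direction where the conditional noise has size $\theta$, the squared bias is at most $\eta\theta$. Hansen and Li discard directions of small conditional weight, at a cost of about $\theta$. By estimating these directions we can take $\theta=\varepsilon/\eta$.

We must then certify, with only $\tilde O(d/\theta^2)$ copies, that the noise is at most $\theta$ in most directions. Unbiased tomography of the block is too expensive. We instead estimate an operator that dominates the noise, obtained by tracing out a random third of the block.

Two steps need an unbiased estimate of a matrix-vector product on the other two thirds of the block. The budget allows its norm to grow by $8^{1/4}\approx1.68$ per qubit. Standard Pauli shadows grow by $\sqrt3\approx1.73$ in root mean square. We give an adaptive estimator whose growth rate is the golden ratio $\varphi\approx1.62$.

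Each round resolves three quarters of the remaining directions. A hypercontractive estimate shows that the cost per round does not grow as the remaining subspace shrinks.

#### 1.1.1 Cancelling the Interference Term

For the lower bound, take $\psi\approx|0^n\rangle+\sqrt\varepsilon\,g$. A separable measurement sees the term $g\langle0^n|$ well, for a typical $g$, only if it measures almost every qubit near the equator. There, $|0\rangle\langle0|$ and $|1\rangle\langle1|$ look the same.

We add noise that contains bit-flipped copies of the interference term with alternating signs. This cancels the term in every separable measurement at once, while barely moving the eigenvector. What remains is a quadratic term of size $\varepsilon/\eta$, and learning from it takes $d\eta^2/\varepsilon^2$ copies.

### 1.2 Related Work

The closest works are [GGH+26] and [HL26]. From the latter we take the idea of separating signal from noise through the spectra of conditional blocks, and we use its algorithm as a warm start. Pauli measurements are known to be suboptimal for full tomography [ADLY25]. We are not aware of a published lower bound beyond $d/\varepsilon$ for PCA at constant gap.

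Choosing single-qubit bases adaptively to control outcome probabilities goes back to [WSHV00, ZZJ20]. We use it in the form given by Gupta, He and O'Donnell for certification [GHO25]. The robustness of such tests is studied in [CLSW26]. Du et al. [DCY+26] show that low-complexity measurements without feed-forward can have exponentially small Fisher information.

Pauli shadows are from [GKKT20, HKP20]. Acharya et al. [ADLY26] proved that their variance for fidelity estimation is at most $c^n$ for some $c<2$; we include a short proof of the version we need. Our one-sided matrix bound is an empirical Bernstein argument in the style of [HRMS20]. The outer loop is the noisy power method [HP14]. Signed cancellation with a complex-analytic estimate is familiar from population recovery [PSW17].

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_p$ for Schatten norms. The Pauli matrices are $\mathsf X,\mathsf Y,\mathsf Z$, and $|P|$ is the weight of a Pauli string $P$. For a basis vector $|s\rangle$ of some of the qubits, the unnormalized conditional objects are
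$$v_s=(\langle s|\otimes I)v,\qquad \rho_s=(\langle s|\otimes I)\rho(|s\rangle\otimes I).$$
We assume $n$ is large. For bounded $n$, Theorem 1 follows from full Pauli tomography.

A *tree* on a set $B$ of qubits measures them in order, along Bloch axes that depend on earlier outcomes. Its leaves form an orthonormal basis $\{|s\rangle\}$. We use two kinds.

- If each axis is perpendicular to the Bloch vector of the next qubit in the conditional state of $v$, then $\|v_s\|^2=2^{-|B|}\|v\|^2$ at every leaf. Such a tree is *flat* for $v$.
- Let $v$ be a unit vector and $\omega$ a state. If each axis is perpendicular to the difference of their two conditional Bloch vectors, then $\|v_s\|^2=\operatorname{tr}\omega_s$ at every leaf. Such a tree is *matched*.

There is always a plane of admissible axes. A *random matched tree* picks one of two orthogonal axes in this plane, by an independent fair coin at each node.

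We use the median trick: an estimator that is within distance $r$ with probability $2/3$ yields one within $3r$ with probability $1-\delta$, after $O(\log(1/\delta))$ repetitions. We also need the following results.

**Fact 2.1** (Hypercontractivity [MO10]). *For a Hermitian $X=\sum_Px_PP$ on $t$ qubits, put $\|X\|_{(p)}=2^{-t/p}\|X\|_p$. Then $\sum_P3^{-|P|}x_P^2\le\|X\|_{(4/3)}^2$.*

**Fact 2.2** (Lieb; see [Tro12]). *For a fixed Hermitian $A$ and a bounded random Hermitian $X$, we have $\mathbb E\operatorname{tr}e^{A+X}\le\operatorname{tr}\exp(A+\log\mathbb Ee^X)$.*

**Fact 2.3** (van Trees [GL95]). *Let $h\in\mathbb R^p$ have independent coordinates with density proportional to $\cos^2(\pi\sqrt p\,h_i/2)$ on $|h_i|\le p^{-1/2}$. Suppose the data have a smooth positive likelihood with Fisher information matrix $\mathcal I(h)$. Then every estimator satisfies*
$$\mathbb E\|\hat h-h\|^2\ge\frac{p^2}{\mathbb E\operatorname{tr}\mathcal I(h)+\pi^2p^2}.$$

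**Fact 2.4** ([HL26]). *At constant gap, $\tilde O(d\log(1/\delta))$ Pauli measurements suffice to learn $\psi$ to fidelity $1/2$ with probability $1-\delta$.*

**Fact 2.5** ([SSW25]). *For small $\varepsilon$, learning a pure state to fidelity $1-\varepsilon$ with probability $2/3$ takes $\Omega(d/\varepsilon)$ copies, with any measurements.*

## 3 Estimation with Single-Qubit Measurements

### 3.1 One-Sided Matrix Estimation

The first lemma turns a Frobenius moment bound into an operator bound on a large, known subspace.

**Lemma 3.1.** *Let $Y$ be a random Hermitian $K\times K$ matrix with $K\le d$ and $\mathbb EY=H+H_0$, where $H_0$ is known and $H\succeq0$. Let $\gamma\le1$, and suppose*
$$\|Y\|_\infty\le R\ \text{always},\qquad\mathbb E\|Y\|_2^2\le KS,\qquad\operatorname{tr}H\le\gamma\theta K.$$
*From $N\ge8n\big(R/\theta+S/(\gamma\theta)^2\big)$ samples one can find a subspace of codimension at most $K/8$ on which $h^\dagger Hh\le\theta\|h\|^2$. The failure probability is at most $48\gamma+e^{-n}$.*

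*Proof.* Put $\mu=4n/(\theta N)$, so that $\mu R\le1/2$. Since $e^{-y-y^2}\le1-y$ for $|y|\le1/2$,
$$\mathbb Ee^{-\mu Y-\mu^2Y^2}\preceq I-\mu\mathbb EY\preceq e^{-\mu\mathbb EY}.$$
Apply Fact 2.2 to one sample at a time, and use operator monotonicity of the logarithm. This gives
$$\mathbb E\operatorname{tr}\exp\Big(\sum_i\big(\mu\mathbb EY-\mu Y_i-\mu^2Y_i^2\big)\Big)\le K.$$
By Markov's inequality, except with probability $Ke^{-2n}\le e^{-n}$,
$$H\preceq\hat H+\tfrac\theta2I,\qquad\text{where }\hat H=\frac1N\sum_i(Y_i+\mu Y_i^2)-H_0.$$
Output the span of the eigenvectors of $\hat H$ with eigenvalue at most $\theta/2$. Its codimension is at most $2\|\hat H\|_1/\theta$, and
$$\mathbb E\|\hat H\|_1\le\operatorname{tr}H+\mu KS+\sqrt K\sqrt{KS/N}\le3\gamma\theta K.$$
So the codimension exceeds $K/8$ with probability at most $48\gamma$. ∎

### 3.2 Three Local Estimators

Measure each of $t$ qubits in a uniformly random Pauli basis, and let $O_i\in\{\pm\mathsf X,\pm\mathsf Y,\pm\mathsf Z\}$ be the signed outcome. The *Pauli shadow* $\hat\rho=\bigotimes_i\frac12(I+3O_i)$ is unbiased for $\rho$ and has $\|\hat\rho\|_\infty=2^t$.

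**Lemma 3.2.** *For every state and all unit vectors $u,u'$, we have $\mathbb E|u^\dagger\hat\rho u'|^2\le(7/4)^t$.*

*Proof.* On three qubits, let $F_{il}$ denote the swaps and $\Sigma$ the projector onto the symmetric subspace. Then $F_{12}+F_{13}+F_{23}=3\Sigma$. Summing over the six outcomes gives
$$T:=\sum_O\frac{I+O}6\otimes\frac{I+3O}2\otimes\frac{I+3O}2=\frac{F_{12}+F_{13}+3F_{23}}2-I=\tfrac32\Sigma+F_{23}-I.$$
Hence $TF_{23}=\frac32\Sigma+I-F_{23}$. Since $\Sigma\preceq(I+F_{23})/2$, we have $0\preceq TF_{23}\preceq\frac74I-\frac14F_{23}$. Therefore
$$\mathbb E|u^\dagger\hat\rho u'|^2=\operatorname{tr}\big[(TF_{23})^{\otimes t}(\rho\otimes uu^\dagger\otimes u'u'^\dagger)\big]\le\operatorname{tr}\big[(\tfrac74I-\tfrac14F_{23})^{\otimes t}(uu^\dagger\otimes u'u'^\dagger)\big].$$
Transpose the last register in both factors. The second factor remains a state, and each single-site operator now has eigenvalues $7/4$ and $5/4$. ∎

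Averaging over partial traces greatly reduces the size of the shadow.

**Lemma 3.3.** *On $3j$ qubits, let $J$ be a uniformly random $j$-subset, and put*
$$F=\mathbb E_J\Big[2^jI_J\otimes\bigotimes_{i\notin J}\tfrac12(I+3O_i)\Big].$$
*Then $F$ is unbiased for $\mathbb E_J[2^jI_J\otimes\operatorname{tr}_J\rho]$, and always $\|F\|_2\le(3j+1)8^j$.*

*Proof.* Unbiasedness is inherited from the shadow. Expand $F$ in the $8^j$ orthogonal operators $\prod_{i\in S}O_i$, each of squared Frobenius norm $8^j$. For $|S|=\ell$ the coefficient is
$$2^{-j}3^\ell\binom{3j-\ell}j\Big/\binom{3j}j.$$
The binomial theorem gives $\binom{3j-\ell}j2^j\le3^{3j-\ell}$. Also $\binom{3j}j4^j\ge3^{3j}/(3j+1)$, since this is the largest term of $(1+2)^{3j}$. So every coefficient lies in $[0,3j+1]$. ∎

The third estimator is adaptive. Let $\varphi=(1+\sqrt5)/2$, and note that $\varphi^4<8$.

**Lemma 3.4.** *Given a unit vector $u$ on $t$ qubits, an adaptive single-qubit measurement of one copy of $\rho$ yields a vector $z$ with $\mathbb Ez=\rho u$ and $\|z\|=\varphi^t$.*

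*Proof.* Start from $z=u$ and process the qubits in order. At qubit $i$, choose rotated Pauli axes $\mathsf X',\mathsf Y',\mathsf Z'$ with $z^\dagger\mathsf X'_iz=z^\dagger\mathsf Y'_iz=0$. Let $q=1/(2\varphi)$.

- With probability $q$, measure $\mathsf Z'$. On outcome $o=\pm1$, put $E_i=o\mathsf Z'/(2q)$.
- Otherwise, measure a uniformly random $P\in\{\mathsf X',\mathsf Y'\}$. On outcome $o$, put $E_i=(\frac12I+oP)/(1-q)$.

Then replace $z$ by $E_iz$.

For any choice of axes, this rule has mean $\frac12\sum_{P\in\{I,\mathsf X',\mathsf Y',\mathsf Z'\}}\operatorname{tr}(PX)P=X$ on every single-qubit input $X$. Averaging over the qubits in reverse order gives $\mathbb E\bigotimes_iE_i=\rho$.

In the first case, $\|z\|^2$ is multiplied by $(2q)^{-2}=\varphi^2$. In the second, $(\frac12I+oP)^2=\frac54I+oP$ and $z^\dagger P_iz=0$. So $\|z\|^2$ is multiplied by $\frac54(1-q)^{-2}=\varphi^2$. ∎

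### 3.3 Random Matched Trees

A state of high entropy remains spread out on a random block after the other qubits are measured.

**Lemma 3.5.** *Let $v$ be a unit vector and $\omega$ a state on $n\ge54j$ qubits, and put $L=d\operatorname{tr}\omega^2$ and $a=8^j$. Fix $3j$ disjoint groups of $18$ qubits, and form $A$ by taking one uniformly random qubit from each. Draw a random matched tree on the other qubits. Then*
$$\mathbb E\sum_s\sqrt a\,\|\omega_s\|_2\le L^{1/4}.$$

*Proof.* For $X=\sum x_PP$ on $A$, write $Z_r(X)=\sum r^{|P|}x_P^2$, so that $Z_1=\|X\|_{(2)}^2$. Fact 2.1 and Hölder's inequality give
$$Z_{1/3}\le\|X\|_{(1)}\|X\|_{(2)},\qquad Z_1^3\le Z_{1/3}^2Z_9.$$
Together these imply
$$\|X\|_{(2)}\le\|X\|_{(1)}^{1/2}Z_9(X)^{1/4}.\tag{1}$$
Let $X_s=d\omega_s$, with $s$ a uniformly random leaf. The quantity to be bounded is $\mathbb E\|X_s\|_{(2)}$, and $\mathbb E\|X_s\|_{(1)}=1$. By (1) and Hölder's inequality, it suffices to show $\mathbb EZ_9(X_s)\le L$.

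For an operator on the qubits not yet measured, define
$$\Phi(X)=\sum_P9^{|P_A|}\,2^{-|P_{A^c}|}x_P^2.$$
Condition the next qubit on the outcome with Bloch vector $\nu$. The coefficient of a string $P$ on the remaining qubits becomes
$$x_{IP}+\nu\cdot(x_{\mathsf XP},x_{\mathsf YP},x_{\mathsf ZP}).$$
The sign of $\nu$ is uniform, and its axis is one of two orthogonal axes. So the mean square of this coefficient is at most $x_{IP}^2+\frac12(x_{\mathsf XP}^2+x_{\mathsf YP}^2+x_{\mathsf ZP}^2)$. Thus $\Phi$ is a supermartingale along the tree, and $\mathbb E[Z_9(X_s)\mid A]\le\Phi(d\omega)$.

Now average over $A$. A group containing $\ell$ non-identity sites of a string contributes the factor $2^{-\ell}(1+17\ell/18)\le1$. The groups are independent, and the squared Pauli coefficients of $d\omega$ sum to $L$. Hence $\mathbb E\,\Phi(d\omega)\le L$. ∎

## 4 Full Algorithm

The main subroutine is a matrix-vector product.

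**Proposition 4.1.** *Suppose we are given a unit vector $v$ and numbers $w\ge0$ and $0<\xi\le\eta\le1$ such that*
$$\sigma:=\rho-wI/d\succeq0,\qquad\operatorname{tr}\sigma-v^\dagger\sigma v\le\eta,\qquad k:=\eta^2/\xi^2\le2^{n/200}.$$
*Then adaptive single-qubit measurements of $\mathrm{poly}(n)\,dk/\xi^2$ copies estimate $g=\sigma v$ to within $8\sqrt n\,\xi$, with probability $2/3$.*

For its proof, set $\theta=\xi^2/\eta=\eta/k$ and $\gamma=1/(200n^2)$. Note that $\theta\le1$ and $\theta^{-2}=k/\xi^2$. Let $\tau=(I-vv^\dagger)\sigma(I-vv^\dagger)$. Then $\tau\succeq0$, $\operatorname{tr}\tau\le\eta$, and
$$\rho=\tau+gv^\dagger+vg^\dagger-(v^\dagger\sigma v)\,vv^\dagger+wI/d.\tag{2}$$

### 4.1 One Round

The algorithm maintains a subspace $V$ on which $g$ has already been estimated. Let $K=\dim V^\perp$ and $L=d/K$. Let $U:\mathbb C^K\to V^\perp$ be an isometry, and put $\omega=UU^\dagger/K$. In this subsection we assume $K\ge k/\gamma^2$.

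A round uses a block $A$ of qubits, of dimension $a$, and a tree on the other qubits that is matched for $v$ and $\omega$. Write $p_s=\|v_s\|^2=\operatorname{tr}\omega_s$. It also uses an integer $j\ge0$, a number $M$, and projectors $Q_s$ on $A$, with $Q_s=0$ when $p_s=0$. These are chosen as follows.

**Case I: $L<(2k/\gamma^2)^5$.** Set $M=4\sqrt L/\gamma^2$ and $j=\lceil\log_2(Mk/\gamma)\rceil$. Then $j\le\frac72\log_2k+O(\log n)$, so $54j\le n$. Draw $A$ and the tree as in Lemma 3.5, repeating until $\sum_s\sqrt a\|\omega_s\|_2\le2L^{1/4}$. This uses no copies. For $p_s>0$, let $Q_s$ project onto the eigenvectors of $\omega_s$ with eigenvalue at most $p_sM/a$.

**Case II: $L\ge(2k/\gamma^2)^5$.** Set $M=L/\gamma$ and $j=0$. Let $A$ be the last $t=\lceil\log_2(Lk/\gamma^2)\rceil\le n$ qubits, and take any matched tree. Put $Q_s=I$ if $p_s\ge\gamma a/d$, and $Q_s=0$ otherwise.

Let $Q=\sum_s|s\rangle\langle s|\otimes Q_s$ and $U_s=Q_s(\langle s|\otimes I)U$, so that $U_sU_s^\dagger=KQ_s\omega_sQ_s$. In both cases,
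$$\|U_s\|_\infty^2\le Kp_sM/a,\qquad\|(I-Q)U\|_2^2\le\gamma K,\qquad4^jMk\le\gamma a.\tag{3}$$
The third inequality is the choice of $j$ or $t$. In Case I the first is the definition of $Q_s$. Moreover $I-Q_s$ has rank at most $a/M$ when $p_s>0$, so
$$\sum_s\operatorname{tr}((I-Q_s)\omega_s)\le\sum_s\sqrt{a/M}\,\|\omega_s\|_2\le\gamma,$$
which gives the second. In Case II, $\|U_s\|_\infty^2\le1\le Kp_sM/a$ on the retained leaves, and the other leaves have total mass at most $\gamma$.

From now on, sums over $s$ omit leaves with $p_s=0$. For each $s$ and each $j$-subset $J\subseteq A$, fix a tree on $J$ that is flat for $v_s$. Denote its leaves by $b$, so that $\|v_{sb}\|^2=2^{-j}p_s$. In Case II, $J$ is empty and there is a single leaf $b$. Suppressing the dependence on $J$, put
$$\hat v_{sb}=v_{sb}/\|v_{sb}\|,\qquad\Pi_{sb}=I-\hat v_{sb}\hat v_{sb}^\dagger.$$
With $J$ uniformly random, define
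$$\Gamma_s(X)=\mathbb E_J\Big[2^jI_J\otimes\sum_b\Pi_{sb}X_{sb}\Pi_{sb}\Big],\qquad H=\sum_s\frac{U_s^\dagger\Gamma_s(\tau)U_s}{p_s},$$
$$y=\mathbb E_J\sum_{s,b}\frac{U_s^\dagger\big(|b\rangle\otimes\Pi_{sb}\rho_{sb}\hat v_{sb}\big)}{\|v_{sb}\|},\qquad G=\sum_s|s\rangle\otimes\bar\Pi_sU_s,$$
where $\bar\Pi_s=\mathbb E_J\sum_b|b\rangle\langle b|\otimes\Pi_{sb}$.

The matrix $G$ is known. The next lemma says that $G$ is close to $U$, and that $y$ equals $G^\dagger g$ up to a bias controlled by $H$.

**Lemma 4.2.** *We have $H\succeq0$, $\operatorname{tr}H\le\gamma\theta K$, and $\|G-U\|_2^2\le4\gamma K$. For every $h\in\mathbb C^K$,*
$$|h^\dagger y-(Gh)^\dagger g|^2\le\eta\,h^\dagger Hh.$$

*Proof.* The operator $\Gamma_s(\tau)$ is positive semidefinite and has trace at most $4^j\operatorname{tr}\tau_s$. By (3),
$$\operatorname{tr}H\le KM4^j\eta/a\le\gamma\theta K.$$
Next, $0\preceq I-\bar\Pi_s\preceq I$ and $\operatorname{tr}(I-\bar\Pi_s)=2^j$. So $\|G-QU\|_2^2\le KM2^j/a\le\gamma K$. With (3), this bounds $\|G-U\|_2$.

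Since $\Pi_{sb}v_{sb}=0$, equation (2) gives
$$\Pi_{sb}\rho_{sb}\hat v_{sb}=\|v_{sb}\|\,\Pi_{sb}g_{sb}+\Pi_{sb}\tau_{sb}\hat v_{sb}.$$
The first term contributes exactly $G^\dagger g$ to $y$. For the second, put $u=QUh$ and apply Cauchy–Schwarz:
$$\Big|\mathbb E_J\sum_{s,b}\frac{u_{sb}^\dagger\Pi_{sb}\tau_{sb}\hat v_{sb}}{\|v_{sb}\|}\Big|^2\le\Big(\mathbb E_J\sum_{s,b}\operatorname{tr}\tau_{sb}\Big)\Big(\mathbb E_J\sum_{s,b}\frac{2^j}{p_s}\,u_{sb}^\dagger\Pi_{sb}\tau_{sb}\Pi_{sb}u_{sb}\Big).$$
The first factor is at most $\eta$. The second is at most $h^\dagger Hh$, because $|b\rangle\langle b|\preceq I_J$. ∎

**Lemma 4.3.** *From one copy of $\rho$ we can obtain either of the following.*

1. *A Hermitian $Y$ with $\mathbb EY=H+H_0$ for a known $H_0$, such that $\|Y\|_\infty\le\mathrm{poly}(n)\,d$ and $\mathbb E\|Y\|_2^2\le\mathrm{poly}(n)\,Kd$.*
2. *A vector $y'$ with $\mathbb Ey'=y$ and $\mathbb E\|y'\|^2\le\mathrm{poly}(n)\,dk$.*

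*Proof.* First measure the matched tree, and let $\mathbf 1_s$ indicate the leaf obtained. For item 1, we construct a Hermitian $X$ on $A$ with $\mathbb E[\mathbf 1_sX]=\Gamma_s(\rho)$ and output $Y=U_s^\dagger XU_s/p_s$. If $p_s=0$, both estimators output zero. By (2),
$$\Gamma_s(\rho)=\Gamma_s(\tau)+(w/d)\,\Gamma_s(I),$$
so the mean of $Y$ has the required form.

*Case I.* Lemma 3.3 provides $F$ with $\mathbb E[\mathbf 1_sF]=\mathbb E_J[2^jI_J\otimes\sum_b\rho_{sb}]$ and $\|F\|_2\le(3j+1)a$.

Alternatively, we can draw $J$, measure its flat tree to get $b$, and apply Lemma 3.4 with $u=\hat v_{sb}$ to the other $2j$ qubits. This gives a vector $z$ with $\|z\|=\varphi^{2j}$. Put
$$F'=2^jI_J\otimes\big(zu^\dagger+uz^\dagger-\operatorname{Re}(u^\dagger z)\,uu^\dagger\big).$$
Then
$$\mathbb E[\mathbf 1_sF']=\mathbb E_J\Big[2^jI_J\otimes\sum_b(\rho_{sb}-\Pi_{sb}\rho_{sb}\Pi_{sb})\Big],\qquad\|F'\|_2\le3\cdot2^{3j/2}\varphi^{2j}\le3a.$$
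Let $X$ be $2F$ or $-2F'$, according to a fair coin. It has the required mean, and $\|X\|_2\le2na$. By (3), $\|Y\|_2\le2nKM$. Item 1 follows because $KM^2=16d/\gamma^4$.

For item 2, use the second measurement and output $y'=U_s^\dagger(|b\rangle\otimes\Pi_{sb}z)/\|v_{sb}\|$. Then
$$\|y'\|^2\le\frac{Kp_sM}{8^j}\cdot\frac{2^j\varphi^{4j}}{p_s}\le KM2^j\le\frac{2KM^2k}\gamma.$$

*Case II.* Take a Pauli shadow $\hat\rho$ of $A$, and put $X=\Pi_s\hat\rho\Pi_s$ and $y'=U_s^\dagger\Pi_s\hat\rho\hat v_s/\sqrt{p_s}$. Since $\|X\|_\infty\le a$, we have $\|Y\|_\infty\le KM=d/\gamma$. Apply Lemma 3.2 to the columns of $\Pi_sU_s$, whose squared norms sum to at most $Kp_s$. This gives
$$\mathbb E\|Y\|_2^2\le K^2(7/4)^t,\qquad\mathbb E\|y'\|^2\le K(7/4)^t.$$
Finally, $a\le2Lk/\gamma^2\le L^{6/5}$, so $(7/4)^t\le a^{5/6}\le L$. ∎

### 4.2 The Matrix-Vector Product

Say that $g$ is *known on $V$ to error $e$* if we have a conjugate-linear functional $f$ on $V$ with $|f(u)-u^\dagger g|\le e\|u\|$ for all $u\in V$.

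> **Algorithm 1: Matrix-vector product**
>
> Start with $V=\{0\}$. While $K=\dim V^\perp\ge k/\gamma^2$:
> 1. Make the choices of Section 4.1.
> 2. Using Lemmas 3.1 and 4.3, find $E_1\subseteq\mathbb C^K$ on which $h^\dagger Hh\le\theta\|h\|^2$. Abort if its codimension exceeds $K/8$.
> 3. Average samples of $y'$ to obtain $\hat y$ with $\mathbb E\|\hat y-y\|^2\le\gamma\xi^2$.
> 4. Let $E_2$ be the span of the right singular vectors of $G-U$ with singular value at most $1/(2n)$.
> 5. For $h\in E_1\cap E_2$, define $f(Gh)=h^\dagger\hat y$. Replace $V$ by $V+G(E_1\cap E_2)$.
>
> Finally, estimate $U^\dagger g$ to mean squared error $\gamma\xi^2$ by averaging $U^\dagger(\hat\rho-wI/d)v$ over Pauli shadows of all $n$ qubits. Extend $f$ to $V^\perp$ accordingly, and return the vector that represents $f$.

*Proof of Proposition 4.1.* By Lemmas 3.1, 4.2 and 4.3, a round uses $\mathrm{poly}(n)\,dk/\xi^2$ fresh copies. Conditional on the past, it has $\|\hat y-y\|\le\xi$ and a valid $E_1$, except with probability $50\gamma$.

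Consider a successful round. Lemma 4.2 bounds the codimension of $E_2$ by $16n^2\gamma K\le K/8$. For $h\in E_1\cap E_2$ and $u=Gh$, we have $\|u-Uh\|\le\|h\|/(2n)$. Hence $\|h\|\le2\|u\|$, and the projection of $u$ onto $V$ has norm at most $\|u\|/n$.

It follows that $V'=G(E_1\cap E_2)$ has dimension at least $3K/4$ and meets $V$ trivially. So step 5 is well defined, and there are at most $n/2$ rounds. By Lemma 4.2,
$$|f(u)-u^\dagger g|\le(\xi+\sqrt{\eta\theta})\|h\|\le4\xi\|u\|.$$
For $u_0\in V$ and $u\in V'$, we have $\|u_0+u\|^2\ge(1-1/n)(\|u_0\|^2+\|u\|^2)$. If $g$ was known on $V$ to error $e$, it is therefore now known on $V+V'$ to an error $e'$ with
$$e'^2\le\frac{e^2+16\xi^2}{1-1/n}.$$

In the final step, Lemma 3.2 bounds the variance of one sample by $K(7/4)^n\le dk/\gamma^2$. This step thus satisfies the same bounds on copies, failure probability and error as a round. Altogether the squared error is at most $16n\xi^2(1-1/n)^{-n}\le64n\xi^2$, and the failure probability is at most $50n\gamma<1/3$. ∎

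### 4.3 Power Iteration

*Proof of Theorem 1.* We maintain a unit vector $v$ with $\tan\angle(v,\psi)\le r$. Fact 2.4 provides one with $r=1$. We show how to replace $r$ by $(1-\Delta/2)r$.

We first estimate the depolarizing weight $w_*=d\lambda_d$. The operator $\rho-w_*I/d$ is positive semidefinite and has trace at most $\eta+r$ on $v^\perp$. Measure $n-1$ qubits in the computational basis. Then measure the last qubit in a basis whose first vector is the conditional state of $v$, choosing any basis if that state vanishes. The event of obtaining the second vector corresponds to a projector of rank $d/2$ that annihilates $v$. Its probability therefore lies in $[w_*/2,\ w_*/2+\eta+r]$.

Let $\hat p$ estimate this probability to within $r$, and put $w=\max\{0,\,2(\hat p-\eta-2r)\}$. Then $0\le w_*-w\le2\eta+6r$.

Now apply Proposition 4.1 with noise bound $\min\{1,7(\eta+r)\}$ and $\xi=\Delta r/(150\sqrt n)$. While $r\ge\sqrt\varepsilon$, we have
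$$k=O\big(n(1+\eta^2/\varepsilon)\big)\le2^{n/200}.$$
After the median trick, we obtain $v'$ with $\|v'-\sigma v\|\le24\sqrt n\,\xi\le\Delta r/(4\sqrt2)$. The leading eigenvalues of $\sigma$ satisfy $1\ge\mu_1\ge\mu_2+\Delta$, and $\cos\angle(v,\psi)\ge1/\sqrt2$. Hence
$$\tan\angle(v',\psi)\le\frac{\mu_2r+\Delta r/4}{\mu_1-\Delta/4}\le(1-\Delta/2)\,r.$$
After $O(\log(1/\varepsilon))$ steps we have $r\le\sqrt\varepsilon$. Dividing the failure probability among the steps gives the stated number of copies. ∎

## 5 Lower Bounds

Refining a POVM can only help the learner. So we may assume that its effects are $m_c\,cc^\dagger$, with $c$ a unit product vector and $\sum_cm_c=d$.

### 5.1 Reduction to Fisher Information

Fix a unit vector $e$ and a subspace $\mathcal H\subseteq e^\perp$ of dimension at least $d/4$. Let $0<w\le1/4$, $\lambda=1-2w$, and $\zeta=300\sqrt\varepsilon$. For $h$ in the unit ball of $\mathcal H$, consider
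$$\rho_h=\lambda\phi_h\phi_h^\dagger+\mathcal N_h+w_hI/d,\qquad\phi_h=e+\zeta h/\lambda,\tag{4}$$
where $w_h$ makes the trace equal to one. We require that $\mathcal N_h\succeq0$ depend polynomially on the real coordinates of $h$, have $e$ as an eigenvector, and satisfy
$$\operatorname{tr}\mathcal N_h\le\min(\eta,10^{-3}),\qquad\operatorname{tr}\mathcal N_h+2\zeta^2\le w.\tag{5}$$
Then $w_h\ge w$. We also have $\lambda_d\ge w_h/d$, $\lambda_1\ge\lambda\|\phi_h\|^2+w_h/d$, and $\lambda_2\le\|\mathcal N_h\|_\infty+w_h/d$. Thus $\rho_h\in\mathcal S(\eta,1/4)$.

**Lemma 5.1.** *Suppose that, for every $h$ and every allowed POVM,*
$$\sum_cm_c\frac{\|\nabla_h\,c^\dagger\rho_hc\|^2}{c^\dagger\rho_hc}\le\mathcal F.$$
*Then learning the leading eigenvector of $\rho_h$ to fidelity $1-\varepsilon$ takes $\Omega(d^2/\mathcal F)$ copies.*

*Proof.* Let $\mathcal N_he=\nu e$, and put $\rho'=\rho_h-w_hI/d$. Then
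$$\big\|\rho'\phi_h-(\lambda\|\phi_h\|^2+\nu)\phi_h\big\|=\|(\mathcal N_h-\nu)\zeta h/\lambda\|\le0.002\,\zeta.$$
All but the top eigenvalue of $\rho'$ are at most $10^{-3}$. So the leading eigenvector $\psi$ satisfies $\sin\angle(\psi,\phi_h)\le0.008\,\zeta$.

By the median trick, a learner using $N$ copies gives one using $O(N)$ copies that achieves $\sin\angle(\hat\psi,\psi)\le3\sqrt\varepsilon=0.01\,\zeta$ with probability $0.99$. Since $\|\phi_h\|^2\le2$,
$$\sin\angle(\phi_h,\phi_{h'})=\frac{\|\phi_h\wedge\phi_{h'}\|}{\|\phi_h\|\|\phi_{h'}\|}\ge\frac\zeta2\|h-h'\|.$$
Choose $\hat h$ in the unit ball so that $\phi_{\hat h}$ is closest in angle to $\hat\psi$. Then $\|\hat h-h\|\le0.1$ with probability $0.99$, and so $\mathbb E\|\hat h-h\|^2\le0.05$.

By the chain rule, the Fisher information of the adaptive transcript has trace $O(N\mathcal F)$. Apply Fact 2.3 with $p=2\dim\mathcal H\ge d/2$. If this trace were at most $p^2$, the mean squared error would be at least $1/(1+\pi^2)>0.05$. ∎

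In our examples, the part of $\lambda\phi_h\phi_h^\dagger+\mathcal N_h$ that is linear in $h$ is traceless. The quadratic part has the form
$$\Xi=\sum_\alpha\kappa_\alpha B_\alpha hh^\dagger B_\alpha^\dagger,\qquad\kappa_\alpha\ge0,\quad\|B_\alpha\|_\infty\le1.$$
Put $\kappa=\sum_\alpha\kappa_\alpha$. Cauchy–Schwarz gives $\|\nabla c^\dagger\Xi c\|^2\le4\kappa\,c^\dagger\Xi c$. Also $\operatorname{tr}\Xi\le\kappa$ and $\|\nabla\operatorname{tr}\Xi\|\le2\kappa$. Since $c^\dagger\rho_hc\ge w/d$,
$$\sum_cm_c\frac{\|\nabla(c^\dagger\Xi c-\operatorname{tr}\Xi/d)\|^2}{c^\dagger\rho_hc}=O(d\kappa^2/w).\tag{6}$$
It remains to choose the noise so that the linear part contributes no more than this.

### 5.2 A Nearly Invisible Linear Term

Let $e=|0^n\rangle$ and $m=\lceil\log(1/\varepsilon)/\log n\rceil\le\sqrt n$. For $S\subseteq T\subseteq[n]$, let $|1_S\rangle$ be the basis vector with support $S$. Let $A_{T,S}$ project the qubits in $T$ onto $|0\rangle$ and then flip those in $S$. With $T$ a uniformly random $m$-subset, define
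$$X(g)=\mathbb E_T\sum_{S\subseteq T}(-1)^{|S|}A_{T,S}\,g\,\langle1_S|.$$
Equivalently, $X(g)$ is obtained from $ge^\dagger$ by applying the map $\mathcal D(M)=\langle0|M|0\rangle\,\mathsf Z$ to each qubit of $T$ and averaging. In particular, $\operatorname{tr}X(g)=0$.

**Lemma 5.2.** *There is a diagonal state $\Omega$ such that, for all $g$ and all unit product vectors $c$,*
$$|c^\dagger X(g)c|\le16^m\binom nm^{-1}\sqrt d\;(c^\dagger\Omega c)\,\|g\|.$$

*Proof.* The operator $\binom nmX(g)$ is the coefficient of $u^m$ in
$$X_u(g)=(\mathrm{id}+u\mathcal D)^{\otimes n}(ge^\dagger).$$
The linear functional $g\mapsto c^\dagger X_u(g)c$ is a tensor product. Put $z_i=c_i^\dagger\mathsf Zc_i$ and $s=1+2u$. The $i$th factor has squared norm
$$\frac{|1+sz_i|^2+1-z_i^2}4=\frac12\Big(1+z_i\operatorname{Re}s+\frac{|s|^2-1}2z_i^2\Big).$$
On the circle $|u|=1/16$,
$$\frac{|s|^2-1}2\le\frac{17}{128}<\frac{49}{256}\le\frac{(\operatorname{Re}s)^2}4.$$
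So the squared norm of the factor is at most $\frac12(1+\frac12z_i\operatorname{Re}s)^2$. The whole functional therefore has norm at most $\sqrt d\,c^\dagger\Omega_uc$, where
$$\Omega_u=\big(\tfrac12I+\tfrac14(\operatorname{Re}s)\mathsf Z\big)^{\otimes n}$$
is a state. Apply Cauchy's coefficient formula, and let $\Omega$ be the average of $\Omega_u$ over the circle. ∎

*Proof of Theorem 2.* Fact 2.5 gives the term $d/\varepsilon$. The classes $\mathcal S(\eta,1/4)$ are nested, so we may assume $0<\eta\le10^{-3}$. For any $w\in[\eta,1/4]$, we prove the bound
$$N\ge C^{-m}\,d\,w\eta^2/\varepsilon^2,\tag{7}$$
where $C$ denotes an absolute constant that may change from line to line.

Put $\beta=\eta/2^{m+3}$. If $3^m\zeta>\beta$, then $\eta^2\le C^m\varepsilon$, and (7) follows from Fact 2.5. So assume $3^m\zeta\le\beta$.

Let $\mathcal H$ be spanned by the strings $x$ with $1\le|x|\le n/2$. On $\mathcal H$, the diagonal operator $D=\mathbb E_TA_{T,\emptyset}$ has entries $\binom{n-|x|}m/\binom nm\ge3^{-m}$. Given $h$, put $g=D^{-1}h$ and define
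$$\chi_{T,S}=|1_S\rangle+(-1)^{|S|}\frac\zeta\beta A_{T,S}\,g,\qquad\mathcal N_h=\beta\,\Omega+\beta\,\mathbb E_T\sum_{\emptyset\ne S\subseteq T}\chi_{T,S}\chi_{T,S}^\dagger.$$
Each $\chi_{T,S}$ in the sum is orthogonal to $e$ and has norm at most $2$. So $e$ is an eigenvector of $\mathcal N_h$, and $\operatorname{tr}\mathcal N_h\le\eta/2$. Since also $2\zeta^2\le\eta/2$, condition (5) holds.

The part of $\rho_h$ that is linear in $h$ is exactly $\zeta(X(g)+X(g)^\dagger)$. Indeed, $\lambda\phi_h\phi_h^\dagger$ supplies the term $S=\emptyset$, and the noise supplies the others.

We now use Lemma 5.2 together with $c^\dagger\rho_hc\ge\beta\,c^\dagger\Omega c$ and $\sum_cm_c\,c^\dagger\Omega c=1$. The contribution of the linear part to the Fisher information is at most a constant times
$$\zeta^2\,9^m\,256^m\binom nm^{-2}\frac d\beta\le C^m\frac{d\varepsilon^2}\eta.$$
Here we used $\binom nm^2\ge(n/m)^{2m}\ge n^m\ge1/\varepsilon$.

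The quadratic part has $\kappa\le2\zeta^2+18^m\zeta^2/\beta\le C^m\varepsilon/\eta$. By (6), we may take
$$\mathcal F=C^m\frac{d\varepsilon^2}{w\eta^2},$$
and Lemma 5.1 gives (7). The theorem follows by taking $w=1/4$, since $C^{-m}\ge C^{-1}\varepsilon^{\log C/\log n}$. ∎

Taking $w=\eta$ instead gives hard states with $\lambda_1\ge1-2\eta$. This proves the lower bound $\Omega(d\eta^3\varepsilon^{-2+O(1/\log n)})$ mentioned in the introduction.

### 5.3 Adaptivity Within a Copy Is Necessary

**Proposition 5.3.** *Suppose each copy is measured with a tensor product of single-qubit POVMs, which may depend on the outcomes from earlier copies. For large $n$, $2^{-\sqrt n}\le\varepsilon\le\varepsilon_0$ and $\eta\ge\varepsilon$, PCA on $\mathcal S(\eta,1/4)$ takes $\Omega(d/\varepsilon^2)$ copies.*

*Proof.* A rank-one qubit POVM is a mean-zero probability measure on the Bloch sphere. Consider a product of three such measures and the state $W=(|100\rangle+|010\rangle+|001\rangle)/\sqrt3$. The variable $\ell=8|c^\dagger W|^2$ has mean one.

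If $\ell$ were almost surely one, its one-qubit marginals would force all three Bloch vectors onto the equator. Its two-qubit marginals would then force them to be pairwise orthogonal, which is impossible. By compactness, $\mathbb E\sqrt\ell\le1-c_0$ for an absolute constant $c_0>0$.

Let $e=W^{\otimes\lfloor n/3\rfloor}$, padded with zeros. Every allowed POVM then satisfies $\sum_cm_c|c^\dagger e|\le\sqrt d\,2^{-\Omega(n)}$.

In (4), take $\mathcal H=e^\perp$, $w=1/4$ and $\mathcal N_h=\varepsilon ee^\dagger$. Then
$$c^\dagger\rho_hc\ge\frac1{4d}+\varepsilon|c^\dagger e|^2\ge\sqrt{\varepsilon/d}\;|c^\dagger e|.$$
The linear part of $c^\dagger\rho_hc$ has squared gradient at most $4\zeta^2|c^\dagger e|^2$. It therefore contributes at most $d\,2^{-\Omega(n)}\le d\varepsilon^2$ to the Fisher information. By (6), the quadratic part contributes $O(d\varepsilon^2)$. Lemma 5.1 completes the proof. ∎
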